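# Exact Semi-supervised K-means on Planar Graphs and in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labels are usually supplied to `k-means` to improve an approximation guarantee. We ask whether they make the exact problem easier. Suppose that $G$ of the $k$ optimal clusters, chosen uniformly at random, are labeled in full. On planar graphs, we show that the answer depends on the level of supervision $G/k$. At every level up to $1/5$, the problem remains NP-hard. From level $1/2$ on, it can be solved in quasi-polynomial time. The exponent $\sqrt k$ of the separator method falls to $\log k$, and to $\sqrt{\log k}$ at each fixed level above $1/2$. The last exponent is optimal under a standard assumption about Clique. The algorithm also works in the Euclidean plane if the supervisor marks one point on each border between labeled clusters.

*AMS classification:* 68Q25, 68Q17, 68U05, 60K35, 62H30

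## 1. Introduction

Given data $\mathcal X$ in a metric space, the k-means problem asks for a set $C$ of $k$ centers minimizing
$$\sum_{x\in\mathcal X}\min_{c\in C} d(x,c)^2 .$$
Mahajan et al. [1] prove that it is NP-hard in the Euclidean plane. Marx and Pilipczuk [2] solve planar facility location problems exactly by guessing separators of the unknown Voronoi diagram. Cohen-Addad et al. [3] use this method to solve planar k-means with listed candidate centers in time $L^{O(\sqrt k)}$, where $L$ is the input size. For unrestricted centers and coordinates, Bai et al. [4] reach the exponent $O(k/(\log k)^{2/3})$.

Work on semi-supervised k-means has mostly concerned approximation. Basu et al. [5] start Lloyd's algorithm at the centroids of the labeled points. Yoder and Priebe [6] combine this with `k-means++` [7], and show that labels from $G$ classes improve the ratio from $8(2+\log k)$ to $8(2+\log(k-G))$. Ailon et al. [8] and Gamlath et al. [9] obtain approximation schemes from queries. Ashtiani et al. [10] recover clusters exactly under a margin condition.

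Yoder and Priebe draw the supervised classes uniformly at random, although their proof never uses this. We ask whether a random fraction of the classes can remove the planar hardness that leads them to approximate in the first place. Deleting fully labeled classes only replaces $\sqrt k$ by $\sqrt{k-G}$. If an adversary chooses the classes, deleting them is all that one can do, since they may be isolated points far from the other data.

For random classes on planar graphs, we find a transition in the level $\rho=G/k$. The problem is NP-hard for $\rho\le 1/5$. It can be solved in time $L^{O(\log k)}$ for $\rho\ge1/2$. For fixed $\rho\in(1/2,1)$ the exponent is $O(\sqrt{\log k})$, with a matching conditional lower bound.

The algorithm combines the separators of [2, 3] with a principle from percolation: open and closed crossings of a planar map obstruct each other. Glazman et al. [11] apply this principle to general planar graphs, improving a bound of Peled [12]. Li and Müller [13] determine the treewidth of percolated square grids. We prove directly the finite estimate that we need.

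Earlier hardness results with labels [8, 10, 14] guess the supervisor's answers. In the plane, guessing $\Omega(k)$ classes costs more than solving the problem. We instead build instances whose labels can be simulated, borrowing from zero-knowledge proofs [15], multiplicative secret sharing [16, 17], and surface codes under erasure [18].

Section 2 fixes notation and Section 3 gives the algorithm. Section 4 proves its guarantee, and Section 5 proves the lower bounds.

## 2. Preliminaries

We treat two kinds of instance. Each has $n$ data points $\mathcal X$, weights $w$, a set $F$ of candidate centers, and size $L$. We assume $2\le k\le n$ and $n\ge4$.

**Definition 2.1 (Graph instance).** The data are the vertices of a connected planar graph $H$ with positive edge lengths, and $d$ is the shortest-path distance. The weights are nonnegative, $F\subset\mathcal X$ is given, and numbers are written in binary.

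**Definition 2.2 (Euclidean instance).** The data are distinct points of $\{0,\dots,\Delta\}^2$ of weight one, and centers may lie anywhere. We count $\Delta$ in unary. The set $F$ consists of the points $s/j$ with $s\in\{0,\dots,n\Delta\}^2$ and $1\le j\le n$, so it contains every centroid.

**Definition 2.3 (Potential and classes).** Let $\phi(Z;C)=\sum_{x\in Z}w(x)\min_{c\in C}d(x,c)^2$, with $\phi(Z;\emptyset)=\infty$ for $Z\neq\emptyset$. Fix an optimal set $C^*$ of $k$ centers. Let $c(x)$ be the center in $C^*$ nearest to $x$, with ties broken by a given order on $F$. The *class* of $c$ is $\{x:c(x)=c\}$.

For Euclidean instances we assume that no three points of $C^*$ are collinear and no four are cocircular. No datum is tied between two nearest Euclidean centers, since reassigning it and recomputing the centroids would lower the cost.

In site percolation with parameter $q$, each vertex is *open* independently with probability $q$, and is otherwise *closed*. We use four known facts.

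- **(F1)** Increasing functions are positively correlated (Harris [19]). If an increasing event has probability $p$, then it occurs on $t$ disjoint sets of open vertices with probability at most $p^t$ (van den Berg and Kesten [20]).
- **(F2)** An increasing event is at most twice as likely for a uniform $s$-subset of $k$ vertices as under percolation with $q=s/k$. This holds because $s$ is a median of $\mathrm{Bin}(k,s/k)$.
- **(F3)** A planar graph with no $r\times r$ grid minor has treewidth at most $6r-5$ (Robertson et al. [21]).
- **(F4)** Draw the honeycomb lattice as a brick wall on $\mathbb Z^2$ and let $q=4/5$. A rectangle of length $a$ and width $\ell\le a$, in either orientation, has an open lengthwise crossing with probability $1-O(ae^{-\gamma\ell})$, where $\gamma>0$ is a constant. This is the supercritical crossing estimate (Kesten [22]). It applies because the critical probability is at most $0.79472$ (Wierman [23]).

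## 3. Exact Semi-supervised K-means Algorithm

We adopt the supervision of [6], with each chosen class labeled in full:

1. a set of $G$ classes is chosen uniformly at random;
2. every datum in these classes receives its label;
3. for Euclidean instances only, whenever the Voronoi cells of two chosen classes share an edge, we are given one rational point in the interior of that edge.

Graphs need no third step, since a class is then an entire Voronoi cell. Write $Y$ for the unlabeled data.

The algorithm cuts $Y$ along curves. A curve may run through labeled territory for any distance without our having to guess its route. We guess only its at most $\beta$ steps through unlabeled cells. For each resulting piece $Z$ and each set $B$ of centers on its boundary, the entry $A[Z,B,j]$ stores a set of at most $j$ further centers.

> **Algorithm 1: Exact semi-supervised k-means**
>
> **Input:** the instance, $k$, the supervision, and an integer $\beta$.
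> **Output:** at most $k$ centers.
>
> 1. Let $S$ contain a cheapest single center for each labeled class.
> 2. Compute the sets $Y_1,\dots,Y_r$ and the list of Lemma 4.1(c). Let $\mathcal Z$ be this list together with all the unions $Y_1\cup\dots\cup Y_i$.
> 3. Set $A[Z,B,j]=\emptyset$ for all $Z\in\mathcal Z$, all $B\subset F$ with $|B|\le2\beta$, and all $0\le j\le k-G$.
> 4. Repeat the following $2n$ times. For all indices $(Z,B,j)$, $(Z_1,B_1,j_1)$, $(Z_2,B_2,j_2)$ with $Z=Z_1\sqcup Z_2$, form
> $$A=A[Z_1,B_1,j_1]\cup A[Z_2,B_2,j_2]\cup\big((B_1\cup B_2)\setminus B\big).$$
> If $|A|\le j$ and $\phi(Z;B\cup A)<\phi(Z;B\cup A[Z,B,j])$, replace $A[Z,B,j]$ by $A$.
> 5. Return $S\cup A[Y,\emptyset,k-G]$.

## 4. Theoretical Results

Without labels, Voronoi separators can need about $\sqrt k$ steps. We show that a logarithmic $\beta$ suffices once half of the classes are labeled. The argument has four parts.

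1. Describe $C^*$ by a plane diagram whose small cuts can be listed from the input.
2. Bound the probability of two crossing families of unlabeled walls.
3. Deduce that the unlabeled part of the diagram has small treewidth.
4. Show that Algorithm 1 then succeeds.

**Lemma 4.1.** *There is a connected loopless plane graph $K$, independent of the supervision, with at most $2n$ vertices and maximum degree at most three, such that the following hold.*

*(a) The faces of $K$ correspond to the centers in $C^*$, apart from at most one extra face. Call a face open unless its class is labeled, and let $K^\circ$ be the union of the boundaries of the open faces.*

*(b) There is a map $\pi$ sending each $y\in Y$ to a vertex on the face of $c(y)$. Write $Y(R)=\pi^{-1}(R)$.*

*(c) The nonempty sets $Y_1,\dots,Y_r$ of the form $Y(R)$, with $R$ a component of $K^\circ$, are computable from the input in polynomial time. In time $L^{O(\beta)}$ one can compute a list of subsets of $Y$ that contains $Y(R)$ whenever $R$ lies in one component and at most $\beta$ edges of $K^\circ$ leave $R$.*

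*Proof for graphs.* Triangulate $H$ with edges too long to lie on shortest paths. Fix a shortest-path tree from each candidate. By the tie-breaking rule, every shortest path from $x$ to $c(x)$ stays in the class of $x$. The tree paths from each $x$ to $c(x)$ therefore form a spanning forest with one tree per class.

Let $K$ be the dual of $H$ with the duals of the forest edges deleted. It is the dual of the graph obtained by contracting each tree, which gives (a). For (b), let $\pi(y)$ be a fixed triangle containing $y$.

Let $K^+$ consist of the duals of all edges with an endpoint in $Y$. This graph is known from the input. It differs from $K^\circ$ only by the duals of the forest edges inside $Y$. Each of these joins two vertices on one open face, and the boundary of a face is connected. Thus $K^+$ and $K^\circ$ have the same components.

Now let $R$ be as in (c), and let $\partial R$ be the set of edges of $H$ with exactly one incident triangle in $R$. Every vertex has even degree in $\partial R$. The edges of $\partial R$ that touch $Y$ form a set $E_0$ of at most $\beta$ non-forest edges and a set $E_1$ of forest edges.

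A set of edges in a forest is determined by its vertices of odd degree. Hence $E_1$ is the sum modulo 2 of the tree paths from $y$ to $c(y)$, where $y$ runs over the endpoints in $Y$ of the edges of $E_0$, with multiplicity.

Guess $E_0$, the centers of these endpoints, and one triangle of $R$. There are $L^{O(\beta)}$ guesses. For the correct guess, we recover $R$ by searching $K^+$ from that triangle and switching membership whenever we cross $E_0\cup E_1$. ∎

*Proof for the plane.* Let $K$ be the Voronoi diagram of $C^*$, closed off by a large circle. The exterior of the circle is the extra face $\infty$. Draw the dual triangulation with the following arcs.

- Join neighboring centers by two segments through an interior point of their Voronoi edge. If both classes are labeled, use the supervisor's point. Otherwise use the midpoint or, for an unbounded edge, its endpoint displaced along the edge by the distance between the two centers.
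- Join each center on the convex hull to $\infty$ by a ray. Its direction is the sum of the two adjacent hull edges, each rotated outward by a right angle.

These arcs do not cross. Every arc that is not given by the supervisor is determined by at most four candidates, so there are $L^{O(1)}$ possibilities for it.

The triangles of this drawing correspond to the vertices of $K$, and each is covered by the cells of its finite corners. Let $\pi(y)$ be the triangle containing $y+(\epsilon,\epsilon^2)$ for all small $\epsilon>0$. Since $y$ is interior to its own cell, (b) holds.

The labeled centers are centroids of known classes. The arcs between them thus form a known plane graph $\Gamma$. The triangles in a component of $K^\circ$ fill one face of $\Gamma$, which gives the sets $Y_i$. For $R$ as in (c), the arcs dual to the edges leaving $R$ cut that face into at most $\beta+1$ pieces, and $R$ is a union of pieces. Guess the arcs, the face and the union, discarding guesses that produce more pieces. ∎

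We turn to the random choice of classes. Let $f_1,\dots,f_4$ be vertices of a finite connected graph $T$. A *horizontal wall* is a connected vertex set that meets every path from $\{f_1,f_2\}$ to $\{f_3,f_4\}$. A *vertical wall* is a connected vertex set that meets every path from $\{f_1,f_4\}$ to $\{f_2,f_3\}$.

**Lemma 4.2.** *Consider site percolation on $T$ with $q=1/2-\delta$, where $0\le\delta<1/2$. The probability that there are $t$ disjoint open horizontal walls and also $t$ disjoint open vertical walls is at most $\min\{2^{-t},e^{-2\delta t^2}\}$.*

*Proof.* We first show that every horizontal wall $W$ meets every vertical wall $W'$. If not, then $W'$ lies in one component $D$ of $T-W$. This component misses $\{f_1,f_2\}$ or misses $\{f_3,f_4\}$. The graph $T-D$ is connected, because $W$ is connected and every component of $T-W$ is adjacent to $W$. So a path from $f_1$ to $f_2$, or from $f_4$ to $f_3$, avoids $W'$. This is a contradiction.

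An open horizontal wall therefore excludes a closed vertical wall. At $q=1/2$, open and closed are symmetric. For one of the two directions, an open wall thus exists with probability at most $1/2$. The bound $2^{-t}$ follows from (F1) and monotonicity in $q$.

For the second bound, we may assume that $T$ has $t$ disjoint walls in each direction. For a set $\omega$ of open vertices, let $\psi_1(\omega)$ be the least number of closed vertices in a union of $t$ disjoint horizontal walls. Define $\psi_2$ likewise for vertical walls. A horizontal family and a vertical family share at least $t^2$ vertices. Each of these is closed either in $\omega$ or in its complement $\bar\omega$. Hence
$$\psi_1(\omega)+\psi_2(\bar\omega)\ge t^2 .$$
One of the two functions, say $\psi$, therefore has $\mathbb E_{1/2}\psi\ge t^2/2$. As $\psi$ is decreasing, $\mathbb E_q\psi\ge t^2/2$ for all $q\le1/2$.

We finish with the argument of Grimmett and Piza [24]. Let $\mathcal A=\{\psi=0\}$. The function $|\omega|+\psi(\omega)$ is increasing, so (F1) gives
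$$\mathrm{Cov}_q(|\omega|,1_{\mathcal A})\ge-\mathrm{Cov}_q(\psi,1_{\mathcal A})=\mathbb E_q[\psi]\,\mathbb P_q(\mathcal A).$$
Consequently, for $q\le1/2$,
$$\frac{d}{dq}\mathbb P_q(\mathcal A)=\frac{\mathrm{Cov}_q(|\omega|,1_{\mathcal A})}{q(1-q)}\ge2t^2\,\mathbb P_q(\mathcal A).$$
Integrating from $1/2-\delta$ to $1/2$ gives $\mathbb P_{1/2-\delta}(\mathcal A)\le e^{-2\delta t^2}$. ∎

From now on, $T$ is the graph on the faces of $K$ in which two faces are adjacent if they share an edge.

**Lemma 4.3.** *If $K^\circ$ has treewidth greater than $36t+1$, then some four faces admit $t$ disjoint open horizontal walls and $t$ disjoint open vertical walls.*

*Proof.* By (F3), $K^\circ$ has the grid on $\{0,\dots,6t\}^2$ as a minor. Realize it by disjoint trees and connecting edges. The grid is a subdivision of a 3-connected graph, so it has a unique embedding in the sphere. Each unit square therefore corresponds to a region containing a face of $K$. Choose $f_1,\dots,f_4$ in the squares with lower left corners $(2t,2t)$, $(4t,2t)$, $(4t,4t)$ and $(2t,4t)$.

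For $0\le s<2t$, the boundary of
$$[2t-s,\,4t+1+s]\times[2t-s,\,2t+1+s]$$
lifts to a cycle $\gamma_s$ in $K^\circ$. These cycles are disjoint and nested, and each separates $f_1,f_2$ from $f_3,f_4$. Let $W_s$ be the set of open faces incident with an edge of $\gamma_s$.

Every edge of $\gamma_s$ has an open face on at least one side. Hence $W_s$ meets every path of $T$ that crosses $\gamma_s$. Any two faces at a vertex of degree at most three are equal or adjacent, so $W_s$ is connected. Thus $W_s$ is a horizontal wall.

No face can touch two cycles that have a third cycle between them. Therefore $W_0,W_2,\dots,W_{2t-2}$ are disjoint. Exchanging the coordinates gives the vertical walls. ∎

**Lemma 4.4.** *If $K^\circ$ has treewidth at most $\tau$ and $\beta\ge3(\tau+1)$, then Algorithm 1 returns an optimal clustering.*

*Proof.* For each component of $K^\circ$, take a rooted binary tree decomposition of width at most $\tau$, and place each vertex at its highest bag. Working upward, merge the sets of the two children, and then add the vertices placed at the node one at a time. Every edge leaving a set so formed has an endpoint in the current bag. At most $\beta$ edges therefore leave it.

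Finally, merge the components in the order used by the algorithm. This gives a binary hierarchy on $V(K^\circ)$ of height less than $2n$. Every set $R$ in the hierarchy has $Y(R)\in\mathcal Z$.

Let $B(R)$ be the set of unlabeled centers whose face is incident with an edge leaving $R$. Then $|B(R)|\le2\beta$. Let $I(R)$ be the set of unlabeled centers whose face has all its vertices in $R$. Face boundaries are connected, so every unlabeled center whose face meets $R$ is in $B(R)\cup I(R)$. We claim that, after as many rounds as the height of $R$,
$$\phi\big(Y(R);\,B(R)\cup A[Y(R),B(R),|I(R)|]\big)\le\phi(Y(R);C^*).$$

If $R$ is a single vertex, then $B(R)$ contains $c(y)$ for every $y\in Y(R)$, and the claim holds. Suppose that $R=R_1\sqcup R_2$. The sets $I(R_1)$, $I(R_2)$ and $(B(R_1)\cup B(R_2))\setminus B(R)$ are disjoint subsets of $I(R)$. The set $A$ formed in step 4 thus has at most $|I(R)|$ elements. Moreover, $B(R)\cup A$ contains every center used for $R_1$ or $R_2$. The claim follows by induction.

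At the root, $B(R)=\emptyset$ and $|I(R)|=k-G$, so the output costs at most $\phi(Y;C^*)$ on $Y$. On the labeled data, $S$ costs no more than $C^*$. ∎

**Theorem 4.5.** *Suppose that $G/k=1/2+\delta$ with $\delta\ge0$. For a suitable*
$$\beta=O\Big(\min\Big\{\log k,\ \sqrt{(\log k)/\delta}\Big\}\Big),$$
*Algorithm 1 runs in time $L^{O(\beta)}$. For every graph or Euclidean instance and every $C^*$ as in Section 2, it returns an optimal clustering with probability at least $1-1/k$ over the choice of the labeled classes.*

*Proof.* The table has $L^{O(\beta)}$ entries, which gives the running time. The case $G=k$ is immediate, so assume that $q=(k-G)/k\ge1/k$.

Open the at most $k+1$ faces independently with probability $q$. By Lemmas 4.2 and 4.3, the treewidth of $K^\circ$ exceeds $36t+1$ with probability at most $(k+1)^4\min\{2^{-t},e^{-2\delta t^2}\}$. Conditioning the extra face to be open costs a factor of at most $k$. Passing to exactly $k-G$ unlabeled classes costs a factor of $2$, by (F2).

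Take the least $t$ with
$$2k(k+1)^4\min\{2^{-t},e^{-2\delta t^2}\}\le1/k,$$
set $\beta=3(36t+2)$, and apply Lemma 4.4. ∎

The theorem needs no separation between the classes and no assumption on their sizes. On graphs, the proof never uses that distances are squared, so it also covers k-median.

## 5. Hardness Results

This section concerns graph instances. An algorithm *solves k-means at level $\rho$ with failure probability $\varepsilon$* if, for every instance and every $C^*$, it finds an optimal clustering with probability at least $1-\varepsilon$ when $G=\lfloor\rho k\rfloor$.

### 5.1. Networks

A *network* consists of a connected plane graph of maximum degree at most three, an alphabet, and, for each vertex, a nonempty list of allowed assignments of letters to its edges. A *solution* gives every edge a letter so that each vertex sees an allowed assignment.

**Lemma 5.1.** *A network with $k$ vertices can be converted in polynomial time to a graph instance with $k$ centers such that, if the network has a solution, the following hold. Every optimal clustering has one class per vertex and encodes a solution. Every solution is so encoded. The class of a vertex is computable from the letters on its own edges.*

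*Proof.* Identify the letters with even integers in $[-N,N]$, and orient the edges. Let $\lambda$ be a large constant multiple of $N^4$. Put $\Lambda=5k\lambda$ and $D=\lambda+\Lambda$.

Replace each vertex by a *gadget*. This is a grid on $\{0,\dots,2N\}^2$ with unit edge lengths and zero weights, and its *ports* are $(0,0)$, $(2N,0)$ and $(2N,2N)$. Consider an allowed assignment $(\alpha_1,\alpha_2,\alpha_3)$. Put $\xi_i=-\alpha_i$ for an outgoing edge, $\xi_i=\alpha_i$ for an incoming edge, and $\xi_i=0$ for a missing edge. At the grid point
$$(x,y)=\Big(N+\tfrac{\xi_1-\xi_2}2,\ N+\tfrac{\xi_2-\xi_3}2\Big),$$
attach two leaves, each by an edge of length $\lambda+\xi_1-x-y$. Their distance to port $i$ is $\lambda+\xi_i$. The leaves are the candidates, ordered gadget by gadget.

Replace each network edge by a path of length $2\Lambda$ between the corresponding ports. Its inner vertices have weight one and lie at the signed positions $z=-N,\dots,N$ from its midpoint. The resulting graph is planar.

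Suppose that each gadget contains one center. Then each gadget is served by its own center, and each path is served by the centers at its two ends. Let the tail choose the letter $\alpha$ and the head choose $\alpha'$. Position $z$ is at distances $D+z-\alpha$ and $D-z+\alpha'$ from these centers. With $\mu=(\alpha+\alpha')/2$ and $\eta=(\alpha'-\alpha)/2$, the path costs
$$\sum_z(D+\eta-|z-\mu|)^2=(2N+1)\big((D+\eta)^2+\mu^2\big)-2(D+\eta)(\mu^2+N^2+N)+\sum_zz^2 .$$
Each of $\eta$, $\mu^2+\eta^2$ and $3\eta\mu^2+\eta^3$ is a function of $\alpha$ plus a function of $\alpha'$. The cost therefore equals
$$g(\alpha)+g'(\alpha')+2\eta^2(D+\eta/3)$$
for explicit polynomials $g$ and $g'$. Call the last term the *penalty*. It is zero if $\alpha=\alpha'$ and positive otherwise.

We choose the leaf weights to cancel $g$ and $g'$. Fix a gadget with $m=O(N^3)$ leaves. Let $h(s)$ be the sum of the terms $g,g'$ incurred by choosing the leaf $s$, and let $M$ be the matrix of squared distances between leaves. Then $M=4\lambda^2(J-I+E)$, where $J$ is the all-ones matrix and $\|E\|_\infty=O(N^4/\lambda)$. The matrix $(J-I)^{-1}=J/(m-1)-I$ has $\infty$-norm at most $2$. Hence $M$ is invertible, and each entry of $M^{-1}\mathbf 1$ is within ten percent of $1/(4\lambda^2(m-1))$.

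Give the leaves the weights $M^{-1}(\Theta\mathbf 1-h)$, with one value $\Theta$ for all gadgets. For a large enough $\Theta$ of polynomial bit length, these weights are positive and sum to at least $\Theta/(5\lambda^2)$ in each gadget.

A clustering with one center per gadget now costs exactly $k\Theta$ plus its penalties. This is at most $2k\Theta$ for large $\Theta$. A gadget with no center costs at least $(2\Lambda)^2\Theta/(5\lambda^2)=20k^2\Theta$. The optimal clusterings are therefore those with one center per gadget and no penalty.

In such a clustering, a class consists of its gadget and, on each incident path, the vertices on its side of $z=\alpha$. The vertex $z=\alpha$ goes to the earlier gadget. ∎

Taking $\Theta$ exponentially large puts almost all the weight of each class on its leaves. Polynomially many exemplars drawn according to weight then reveal essentially nothing. This is why we label classes in full.

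### 5.2. Low Levels of Supervision

**Theorem 5.2.** *Fix $\rho\le1/5$. If k-means can be solved at level $\rho$ with failure probability $1/3$ in polynomial time, then $\mathrm{NP}=\mathrm{RP}$. If it can be so solved in quasi-polynomial time, then every problem in NP has a randomized quasi-polynomial algorithm.*

*Proof.* We reduce from Exact Cover by 3-Sets with each element in at most three sets, which is NP-complete [25]. Let there be $\nu$ sets. Let $m$ and $\ell$ be even integers of order $\log\nu$, with large enough constants.

*The equations.* Work over $\mathbb F_3$, and draw a uniformly random $(m/2)\times m$ matrix $Q$. Give the set $i$ a collection of $m$ *terminals* with states $(y_{ij},z_{ij})\in\mathbb F_3^2$, and write $x_i=\sum_jy_{ij}$. For every set $i$ and every element $e$, require
$$Qy_i=0,\qquad z_i-x_i\mathbf 1\in\operatorname{rowspace}(Q),\qquad y_i\cdot z_i=x_i,\qquad \sum_{i\ni e}x_i=1 .$$
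The first two conditions give $y_i\cdot z_i=x_i^2$, so the third says that $x_i\in\{0,1\}$. The fourth then says that $x$ is an exact cover. There are $O(m)$ scalar equations per set and one per element. Each has the form $\sum_v h_v(\text{state of }v)=0$, where $v$ runs over the terminals of the sets involved.

*The network.* In the brick wall, take a horizontal strip for each set and a vertical strip for each element, all of width $\ell$. Parallel strips are well separated, and every horizontal strip crosses every vertical one.

Prolong each horizontal strip to the right. Above the prolongation, draw $m$ complete binary trees whose roots are the terminals of that set. Their depth is $O(\log\ell)$ and is fixed below. Join their leaves, in order, to vertices of degree two on the upper side of the strip, spaced $4\ell$ apart. This graph is planar, has maximum degree three, and has $k=\nu^{O(1)}$ vertices. It does not depend on $Q$.

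Give each equation a connected *region*. For an equation of a set, the region is the strip and the trees of that set. For the equation of an element, it is the vertical strip together with the strips and trees of the sets containing that element.

The letter on an edge lists one flow value in $\mathbb F_3$ for each region containing the edge. There are $3^{O(m)}=\nu^{O(1)}$ letters. A nonterminal vertex must conserve every flow. A terminal $v$ must have a state for which its net outflow, in each equation, equals $h_v(\text{state})$.

Net outflows sum to zero over a region, so a solution of the network yields an exact cover. Conversely, on a connected graph, any net outflows summing to zero are realized by some flow. States that satisfy the equations therefore extend to a solution.

*The unlabeled vertices.* Let $P$ be the random set of $\lfloor\rho k\rfloor$ labeled vertices, and call the other vertices open. The *window* of a leaf is the part of its strip within horizontal distance $\ell+1$ of its point of attachment. A terminal is *good* if an open path runs from it down its tree, and then through the window of a leaf to the lower side of the strip. Otherwise it is *bad*. We claim that the following hold with probability $1-o(1)$.

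1. Every strip has an open lengthwise crossing.
2. For each set $i$, the set $J_i$ of its bad terminals has size at most $0.4m$.
3. For each $i$, the columns of $Q$ in $J_i$ are independent. Also, the rows of $Q$ and the row $\mathbf 1$ are independent when restricted to the columns outside $J_i$.

Failure of (1) or (2) is increasing in $P$. By (F2) and monotonicity, we may therefore check these two under percolation with $q=4/5$. Then (1) follows from (F4).

Again by (F4), an $\ell\times\ell$ square is crossed vertically with probability at least $1/2$. Some top vertex thus reaches the bottom with probability at least $1/(2\ell)$. By translation and (F1), each leaf reaches the lower side through its window with probability at least $q^2/(2\ell)$.

Windows are disjoint, so each level of the tree changes this probability by the increasing map $s\mapsto q(2s-s^2)$. This map multiplies $s$ by at least $1.04$ while $s\le0.7$. At some depth $O(\log\ell)$, each terminal is therefore good with probability at least $0.7$, independently of the others. Hoeffding's inequality gives (2).

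Given $P$ satisfying (2), the rank conditions for one set fail with probability $O(3^{-m/10})$ over $Q$. This gives (3).

*The simulation.* Suppose that an exact cover $x$ exists. With probability $1-o(1)$, the vector $\mathbf 1$ is not in the row space of $Q$. We can then define a random solution independently of $P$. Choose each $y_i$ uniformly subject to $Qy_i=0$ and $\sum_jy_{ij}=x_i$. Put $z_i=x_i\mathbf 1+Q^{\mathsf T}r_i$ with $r_i$ uniform. Choose each flow uniformly subject to its net outflows.

Condition on $Q$ and $P$ satisfying (1)–(3). We show how to sample the letters at $P$ without knowing $x$. By (3), the states of the bad terminals are independent and uniform.

For each equation, let $\Sigma$ be the union of one open crossing of each strip in its region and the open paths from its good terminals. By planarity, $\Sigma$ is connected. Call an assignment of flow values to the region's edges outside $\Sigma$ *consistent* if it has the required net outflow at every vertex outside $\Sigma$.

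Every consistent assignment extends to a full flow, because the remaining demands on the connected graph $\Sigma$ sum to zero. Restriction is thus an affine surjection from the flows onto the consistent assignments. It follows that the restricted flow is a uniformly random consistent assignment. This distribution depends only on the states of the bad terminals.

We therefore draw those states uniformly, and then draw the consistent assignments by linear algebra. Every edge at a vertex of $P$ lies outside every $\Sigma$, so the letters at $P$ have exactly the right distribution.

*The reduction.* Apply Lemma 5.1 to the network, and compute the labeled classes from the sampled letters. Run the assumed algorithm for its allotted time, and accept if its output encodes a solution. If there is no exact cover, we never accept. If there is one, the algorithm's input is within total variation distance $o(1)$ of true supervision from a random optimal clustering. We then accept with probability at least $2/3-o(1)$. ∎

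### 5.3. High Levels of Supervision

Following [4], we state the fine-grained bound directly in terms of Clique. The standard assumption is that no algorithm finds a $\kappa$-clique in an $N$-vertex graph in time $f(\kappa)N^{o(\kappa)}$, for any computable $f$. We use it for randomized algorithms.

**Theorem 5.3.** *Fix $\rho<1$. Under this assumption, no algorithm solves k-means at level $\rho$ with failure probability $1/k$ in time $f(k)L^{o(\sqrt{\log k})}$.*

*Proof.* We use the grid tiling construction of Marx [26]. In a $\kappa\times\kappa$ grid, the edges of row $i$ carry a common vertex $a_i$ of the input graph, and those of column $j$ carry a common vertex $b_j$. Position $(i,j)$ requires $a_i=b_j$ if $i=j$, and requires $a_i$ and $b_j$ to be adjacent otherwise. Split each position into two vertices joined by an edge carrying $(a_i,b_j)$. This gives a network with $2\kappa^2$ vertices whose solutions are the ordered $\kappa$-cliques.

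Attach a path at a corner, with all its letters fixed, so that there are
$$k=\Big\lceil4\big(2/(1-\rho)\big)^{2\kappa^2}\Big\rceil$$
vertices in all. Apply Lemma 5.1. For large $\kappa$, all the labeled classes belong to the path with probability at least $((1-\rho)/2)^{2\kappa^2}\ge4/k$. If a clique exists, the algorithm therefore fails with probability at most $1/4$ conditioned on this event.

We can sample this conditional supervision ourselves, since the letters on the path are known. We have $L=(kN)^{O(1)}$ and $\sqrt{\log k}=\Theta(\kappa)$. A clique is thus found in time $f'(\kappa)N^{o(\kappa)}$, contrary to the assumption. ∎

## 6. Conclusions

We showed that the random choice of supervised classes changes the complexity of exact k-means on planar graphs. With one fifth of the classes labeled, the problem is still NP-hard. With one half, it is quasi-polynomial. At every fixed level strictly between one half and one, the best exponent for failure probability $1/k$ is $\Theta(\sqrt{\log k})$, under the assumption on Clique.

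Two questions remain open. First, we have not located the transition between $1/5$ and $1/2$. The lower value comes from site percolation on the honeycomb lattice, and the upper value from the symmetry between labeled and unlabeled cells. Second, our Euclidean algorithm uses the marked border points, and our lower bounds are proved only for graphs. We do not know whether the border points can be dispensed with, or whether Theorem 5.2 holds in the Euclidean plane.
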